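# Optimal Gradient–Hessian Trade-offs in Second-Order Bilevel Optimization with Separate Budgets for the Two Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many gradients a deterministic method needs for nonconvex-strongly-convex bilevel optimization when the Hessians of the two levels have separate budgets. Let $T=\kappa^2\Delta\epsilon^{-3/2}$, where $\kappa$ is the condition number and $\Delta$ is the initial gap. With $T/m_f$ upper-level and $T/m_g$ lower-level Hessians, the optimal number of gradients is $\tilde\Theta\big(T(\Gamma_f(m_f)+\Gamma_g(m_g))\big)$ for two explicit functions. The function $\Gamma_g$ grows with exponent $1/2$, then with exponent $7/9$, and is finally constant. The function $\Gamma_f$ shows that upper-level Hessians are needed $\kappa$ times less often than lower-level ones.

The upper bound is attained by a doubly lazy bilevel Newton method (DLBN), which also finds second-order stationary points. Under the assumptions of Yang et al. (2026), it improves the gradient count, the Hessian count and the curvature tolerance of their FSBA and LFSBA methods simultaneously.

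## 1 Introduction

We study the bilevel problem
$$\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$
where $g(x,\cdot)$ is strongly convex. Hyperparameter selection, data reweighting and meta-learning all lead to problems of this form.

Implicit differentiation (Ghadimi & Wang, 2018) gives
$$\nabla\varphi=\nabla_xf-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\nabla_yf,$$
evaluated at $(x,y^*(x))$. Penalty methods approximate this vector from gradients alone (Kwon et al., 2023; Chen et al., 2023). Under second-order smoothness, methods based on gradients or Hessian-vector products need $\tilde O(\kappa^{13/4}\epsilon^{-7/4})$ calls, and a lower bound of $\Omega(\kappa^{9/4}\epsilon^{-7/4})$ is known (Yang et al., 2023; Chen et al., 2026a).

Yang et al. (2026) showed that full Hessians improve the rate. Their FSBA method uses $O(\kappa^{2.5}\epsilon^{-1.5})$ Hessians of each level and $\tilde O(\kappa^3\epsilon^{-1.5})$ gradients. Their lazy variant LFSBA divides the first count by $\sqrt m$ and multiplies the second by $\sqrt m$. Bi et al. (2026) removed the logarithmic factor in $\epsilon$ with a single-loop method that evaluates third derivatives of $g$.

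For single-level problems, the trade-off between gradients and Hessians is understood (Doikov et al., 2023; Adil et al., 2025; Chen et al., 2026b; Wu et al., 2026). A bilevel problem has two Hessians, and the Hessian of $g$ serves two purposes: it models $\varphi$, and it preconditions the lower level. This raises the question:

*Given a budget for the Hessians of $f$ and another for the Hessians of $g$, how many gradients are necessary and sufficient?*

We answer it for deterministic algorithms. Put $T=\kappa^2\Delta\epsilon^{-3/2}$ and $m_0=\sqrt{\kappa/\epsilon}$, and define
$$\Gamma_f(m)=\sqrt{\min\{m/\kappa,\ \epsilon^{-1/2}\}},\qquad
\Gamma_g(m)=\begin{cases}\sqrt m,&m\le m_0,\\ \sqrt{m_0}\,(m/m_0)^{7/9},&m_0\le m\le\kappa^{9/14}m_0,\\ \sqrt{\kappa m_0},&m\ge\kappa^{9/14}m_0.\end{cases}\tag{2}$$
Theorem 3.5 shows that $\tilde O(T(\Gamma_f(m_f)+\Gamma_g(m_g)))$ gradients suffice, given $O(T/m_f)$ Hessians of $f$ and $O(T/m_g)$ Hessians of $g$. Theorem 4.2 shows that each of the two terms is necessary. Table 1 lists some consequences.

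**Table 1.** Oracle complexities for $\Delta=1$, without logarithmic factors.

| Oracle | Method | Gradients | Hessians of $g$ | Hessians of $f$ |
|---|---|---|---|---|
| 1st ($f,g$) | Chen et al. (2026a) | $\kappa^{13/4}\epsilon^{-7/4}$ | 0 | 0 |
| | DLBN, $m_f=m_g=\infty$ | $\kappa^{11/4}\epsilon^{-7/4}$ | 0 | 0 |
| 1st ($f$), 2nd ($g$) | Yang et al. (2023) | $\kappa^{13/4}\epsilon^{-7/4}$ | products only | 0 |
| | DLBN, $m_f=\infty$, $m_g=\epsilon^{-1/2}$ | $\kappa^{2}\epsilon^{-7/4}$ | $\kappa^2\epsilon^{-1}$ | 0 |
| 2nd ($f,g$) | FSBA | $\kappa^{3}\epsilon^{-3/2}$ | $\kappa^{5/2}\epsilon^{-3/2}$ | $\kappa^{5/2}\epsilon^{-3/2}$ |
| | LFSBA | $\kappa^{3}m^{1/2}\epsilon^{-3/2}$ | $\kappa^{5/2}m^{-1/2}\epsilon^{-3/2}$ | $\kappa^{5/2}m^{-1/2}\epsilon^{-3/2}$ |
| | DLBN, $m_f=\kappa$, $m_g=1$ | $\kappa^{2}\epsilon^{-3/2}$ | $\kappa^{2}\epsilon^{-3/2}$ | $\kappa\epsilon^{-3/2}$ |
| | **DLBN and lower bound** | $T(\Gamma_f+\Gamma_g)$ | $T/m_g$ | $T/m_f$ |

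**Paper organization.** Section 2 fixes the setting. Section 3 presents DLBN and its guarantee, Section 4 gives the lower bounds, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $A_+$ for the positive part of a symmetric matrix. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides logarithmic factors in $\kappa$, $1/\epsilon$ and $\|y^*(0)\|$.

**Assumption 2.1.**

- (a) The maps $f,\nabla f,\nabla^2f,\nabla g,\nabla^2g,\nabla^3g$ exist and are $1$-Lipschitz in $(x,y)$.
- (b) The function $g(x,\cdot)$ is $1/\kappa$-strongly convex.
- (c) $\varphi(0)-\inf\varphi\le\Delta$.

This is the assumption of Yang et al. (2026), after dividing $f$ and $g$ by their largest smoothness constant $\bar\ell$. For general $\bar\ell$, replace $\epsilon,\Delta$ by $\epsilon/\bar\ell,\Delta/\bar\ell$ and multiply curvature tolerances by $\bar\ell$.

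**Definition 2.2.** A point $x$ is an $\epsilon$-FOSP if $\|\nabla\varphi(x)\|\le\epsilon$. It is an $(\epsilon,\tau)$-SOSP if also $\nabla^2\varphi(x)\succeq-\tau I$.

**Definition 2.3.** A *first-order call* returns the values and gradients of $f$ and $g$ at a point. An *upper Hessian call* returns $(f,\nabla f,\nabla^2f)$, and a *lower Hessian call* returns $(g,\nabla g,\nabla^2g)$. Only oracle calls are counted.

Our algorithm does not use function values.

**Rescaling.** Theorems are stated in the original units. In the algorithm, lemmas and proofs, we replace $f$ and $g$ by
$$\kappa^{1/2}f(\kappa^{-3/2}x,\kappa^{-1/2}y)\quad\text{and}\quad\kappa^{2}g(\kappa^{-3/2}x,\kappa^{-1/2}y).$$
This divides $\nabla\varphi$ by $\kappa$ and $\nabla^2\varphi$ by $\kappa^{5/2}$. The accuracy and gap become $\bar\epsilon=\epsilon/\kappa$ and $\bar\Delta=\sqrt\kappa\Delta$, so $T=\bar\Delta\bar\epsilon^{-3/2}$ and $m_0=\bar\epsilon^{-1/2}$. The chain rule gives:

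- **(N1)** $I\preceq\nabla^2_{yy}g\preceq\kappa I$ and $\|\nabla^2_{xy}g\|\le1$.
- **(N2)** $\nabla^3g$ is $1$-Lipschitz and has norm at most $\sqrt\kappa$. Its norm is at most $1$ when one argument is an $x$-direction.
- **(N3)** $\|\nabla f\|\le1$, $\|\nabla^2f\|\le\kappa^{-1/2}$, and $\nabla^2f$ is $\kappa^{-1}$-Lipschitz.

**Proposition 2.4.** In these units $y^*$ is $1$-Lipschitz. There is an absolute constant $M\ge1$ that bounds $\|\nabla^2y^*\|$, $\|\nabla\varphi\|$, $\|\nabla^2\varphi\|$ and the Lipschitz constant of $\nabla^2\varphi$.

In the original units, $\nabla^2\varphi$ is thus $O(\kappa^4)$-Lipschitz. The analysis of FSBA uses $O(\kappa^5)$. The gain comes from the inequality of Glaeser (1963); Nesterov (2021) uses a related bound on third derivatives of convex functions.

## 3 Doubly Lazy Bilevel Newton Method

### 3.1 The DLBN Method

We use a linearized form of the penalty estimators of Kwon et al. (2023) and Yang et al. (2026). It isolates the Hessian of $f$, so that an old one can be substituted.

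**Lemma 3.1.** Let $\lambda\ge\kappa$. Suppose $w$ and $y$ are within $\lambda^{-2}$ of the minimizers of
$$g(x,\cdot)\qquad\text{and}\qquad g(x,\cdot)+\lambda^{-1}\langle\nabla_yf(x,w),\cdot\rangle,\tag{3}$$
respectively. Let $\hat J=[\,I;\,-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g\,]$, evaluated at $(x,w)$, and define
$$\mathbf g(x)=\nabla_xf(x,w)+\lambda\big(\nabla_xg(x,y)-\nabla_xg(x,w)\big),$$
$$\mathbf H(x;F)=\hat J^\top\big[F+\lambda\big(\nabla^2g(x,y)-\nabla^2g(x,w)\big)\big]\hat J.$$
Then $\|\mathbf g(x)-\nabla\varphi(x)\|\le C\kappa/\lambda$, and
$$\|\mathbf H(x;F)-\nabla^2\varphi(x)\|\le2\|F-\nabla^2f(x,y^*(x))\|+C\kappa/\lambda.$$

We solve the problems (3) by accelerated gradient descent (AGD), preconditioned by an old lower Hessian. The next lemma measures how fast this preconditioner ages. Write $A(x)=\nabla^2_{yy}g(x,y^*(x))$.

**Lemma 3.2.** If $R\ge1$, $\|x'-x\|\le R$ and $P=I+R^{-4/3}A(x)$, then
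$$\tfrac1{11}P\preceq A(x')\preceq8R^{14/9}P.$$

The outer iteration is a Newton–Krylov step with a negative-curvature test, as in Royer et al. (2020). It is preconditioned by an old Hessian of $\varphi$, an idea used by Adil et al. (2025).

For $\epsilon\le1$ and $m_f,m_g\in[1,\infty]$, set
$$r=c\sqrt{\bar\epsilon},\qquad R_f=m_fr,\qquad R_g=m_gr,\qquad\gamma=8Mr,$$
$$\delta=8M\big(\min\{R_g,1\}+\min\{R_f/\kappa,\kappa^{-1/2}\}\big).$$
Take $\eta\le r^3$, with equality in the deterministic method. Put $n=\lceil C\sqrt{\delta/\gamma}\log(1/\eta)\rceil$ and $\lambda=C\kappa n/\eta^2$.

**Algorithm 1 (DLBN).** Start with $x_0=0$, $P=I$, $\tilde F=0$ and $\tilde H=0$. For $t=0,1,\dots$:

1. Solve (3) at $x_t$ by AGD in the norm $\|\cdot\|_P$. Obtain $w_t$, $y_t$ and $\mathbf g_t=\mathbf g(x_t)$.
2. If $R_g<\kappa^{9/14}$, and $t=0$ or $\|x_t-\tilde x\|>R_g$, refresh as follows.
   - Set $\tilde x=x_t$ and $P=I+(1+R_g)^{-4/3}\nabla^2_{yy}g(x_t,w_t)$.
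   - If $R_g<1$ and $R_f<\sqrt\kappa$, and $t=0$ or $\|x_t-x_f\|>R_f$, set $x_f=x_t$ and $\tilde F=\nabla^2f(x_t,w_t)$.
   - If $R_g<1$, set $\tilde H=\mathbf H(x_t;\tilde F)$.
3. Let $H\approx\nabla^2\varphi(x_t)$ be accessed through finite differences of $\mathbf g$ (Appendix C.5). Let $\tilde v$ be a bottom eigenvector of $\tilde H$, and put
$$B=H+\gamma I,\quad Q=\tilde H_++\delta I,\quad\mathsf S=Q^{-1/2}BQ^{-1/2},\quad b=Q^{-1/2}\mathbf g_t,$$
$$V=\operatorname{span}\{\tilde v,\ Q^{-1/2}\mathsf S^ib:0\le i\le n\}.$$
4. If a unit vector $v\in V$ has $v^\top Hv<-\gamma/2$, choose its sign so that $\mathbf g_t^\top v\le0$, and set $x_{t+1}=x_t+rv$.
5. Otherwise let $s$ minimize $\|Bs+\mathbf g_t\|$ over $V$. If $\|s\|\le r$, **return** $x_t+s$. If not, set $x_{t+1}=x_t+rs/\|s\|$.

The *randomized variant* also adds $Q^{-1/2}\mathsf S^i\zeta$, $0\le i\le n$, to $V$, where $\zeta$ is a fresh uniform unit vector.

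### 3.2 Convergence Analysis of DLBN

The first lemma bounds the inner cost, and the second describes one outer iteration.

**Lemma 3.3.** The first evaluation of $\mathbf g$ takes $\tilde O(\sqrt\kappa)$ first-order calls. Every later one takes $\tilde O(\min\{(1+R_g)^{7/9},\sqrt\kappa\})$.

**Lemma 3.4.** An iteration evaluates $\mathbf g$ at $O(n)$ points. Either it decreases $\varphi$ by at least $Mr^3$, or it returns $\hat x$ with
$$\|\nabla\varphi(\hat x)\|\le9Mr^2,\qquad\nabla^2\varphi(\hat x)\succeq-4\delta I.$$
In the randomized variant, the conditional probability that the iteration returns a point with $\lambda_{\min}(\nabla^2\varphi(\hat x))<-3\gamma$ is at most $6\eta\sqrt{d_x}/r^2$.

Together they give the upper bound.

**Theorem 3.5.** Let Assumption 2.1 hold, $0<\epsilon\le1$ and $m_f,m_g\in[1,\infty]$. Then DLBN deterministically returns an $\big(\epsilon,\,O((m_g+m_f/\kappa)\kappa^2\sqrt\epsilon)\big)$-SOSP. It makes $O(1+T/m_f)$ upper Hessian calls, $O(1+T/m_g)$ lower Hessian calls, and
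$$\tilde O\Big(\sqrt\kappa+(1+T)\big(\Gamma_f(m_f)+\Gamma_g(m_g)\big)\Big)$$
first-order calls. It makes no upper Hessian call if $m_f=\infty$, and no Hessian call at all if $m_g=\infty$.

For every $m_f,m_g$, the randomized variant returns an $(\epsilon,O(\kappa^2\sqrt\epsilon))$-SOSP with probability at least $1-p$. Its counts are the same, up to logarithmic factors in $d_x$, $T$ and $1/p$.

**Remark 3.6.** Since $\Gamma_g(m)\le m^{7/9}$, the choice $m_g=\sqrt m$, $m_f=\kappa\sqrt m$ improves LFSBA for every period $m$, and FSBA at $m=1$. The lower Hessian count and the curvature tolerance drop by $\sqrt\kappa$. The upper Hessian count drops by $\kappa^{3/2}$, and the gradient count drops by at least $\kappa m^{1/9}$.

## 4 Matching Lower Bounds

### 4.1 The Hard Instances

We first show that Lemma 3.2 is sharp. Over a distance $R$, a lower-level Hessian can change from a multiple of the identity to a hidden matrix with condition number of order $R^{14/9}$.

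**Lemma 4.1.** Let $R\ge1$ and $0\preceq B\preceq I$. There is a smooth function $G(\tau,v)$, with $\tau\in\mathbb R$, that depends on $v$ only through $\|v\|^2$ and $v^\top Bv$ and has the following properties.

- (i) $\nabla^2G\succeq-CI$, and $\|\nabla^pG\|\le CR^{7(4-p)/9}$ for $p=2,3,4$.
- (ii) $\nabla G(0,0)=\nabla G(R,0)=0$.
- (iii) $\nabla^2G(0,0)=\operatorname{diag}(0,R^{4/3}I)$ and $\nabla^2G(R,0)=\operatorname{diag}(0,(R^{14/9}+R^{4/3})B)$.

Our instances consist of $\Theta(T)$ tasks that must be solved in order. Each task is a quadratic on a path. In the middle regime of (2), each edge of that path is routed through a second path, supplied by Lemma 4.1. Tasks are grouped into stages, and one Hessian call reveals at most one stage. A binary tree enforces the order of the tasks. It splits the objective into bounded layers, which the lower level can amplify without losing smoothness.

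Several ingredients have precedents. Block chains are due to Zhou (2026), and nested bilevel chains to Chen et al. (2026a). Pan & Yang (2026) pass a bounded function through a scalar lower-level variable. Wu et al. (2026) use a hierarchy of completion variables, there to reduce the dimension. The resisting oracle follows Carmon et al. (2020).

### 4.2 The Optimal Trade-off

**Theorem 4.2.** Let $\kappa\ge C$, $\epsilon\le c$ and $\epsilon\Delta^2\le1$. Consider a deterministic algorithm that finds an $\epsilon$-FOSP of every instance satisfying Assumption 2.1 and $\|y^*(0)\|\le1$. Suppose its number of calls is bounded independently of the dimension.

- (a) If it makes at most $S$ lower Hessian calls, where $1\le S\le cT$, then it needs $\Omega(T\,\Gamma_g(T/S))$ first-order calls. This holds however many upper Hessian calls it makes.
- (b) If it makes at most $S$ upper Hessian calls, where $1\le S\le cT/\kappa$, then it needs $\Omega(T\,\Gamma_f(T/S))$ first-order calls. This holds however many lower Hessian calls it makes.

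If $S>cT/\kappa$, then $\Gamma_f(T/S)=O(1)$, and the term is absorbed by part (a). Hence, for $T\ge\sqrt\kappa$, Theorems 3.5 and 4.2 match for all budgets $S_f\ge1$ and $2\le S_g\le cT$.

**Discussion on the computational complexity.** Yang et al. (2026) charge $d$ first-order calls for one Hessian. In that model LFSBA costs $\tilde O((\kappa^3+\kappa^{11/4}d^{1/2})\epsilon^{-3/2})$. Optimizing over the trade-off gives the optimal cost, up to logarithmic factors.

**Corollary 4.3.** In the setting of Theorem 4.2, let $T\ge\kappa^{9/14}m_0$, and let each Hessian call have price $d\ge1$. The optimal deterministic cost is
$$\tilde\Theta\Big(T\min\big\{d^{1/3}+d^{7/16}m_0^{-5/32},\ \sqrt{\kappa m_0}\big\}\Big).$$
In particular, it is $\tilde\Theta(d^{1/3}\kappa^2\Delta\epsilon^{-3/2})$ when $d\le(\kappa/\epsilon)^{3/4}$.

In the lower bound, $d$ is only a price. The hard instances may have larger dimension.

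## 5 Conclusion

We have characterized the deterministic trade-off among gradients, upper Hessians and lower Hessians under the assumptions of FSBA. The exponent $1/2$ reflects the aging of the Hessian of $\varphi$, and the exponent $7/9$ reflects the aging of the lower-level preconditioner. DLBN attains the whole trade-off up to logarithmic factors.

## A Future Directions

- Our lower bounds concern deterministic algorithms in high dimension. We do not know whether randomization lowers the exponent $7/9$.
- We do not optimize logarithmic factors or arithmetic cost, and we report no experiments.

## B Useful Lemmas

**Lemma B.1** (Nesterov, 2018, §2.2). Let $h$ be $\mu$-strongly convex and $L$-smooth in $\|\cdot\|_P$, with minimizer $y_h$. Starting from $\tilde y_0=y_0$, iterate
$$y_{i+1}=\tilde y_i-L^{-1}P^{-1}\nabla h(\tilde y_i),\qquad\tilde y_{i+1}=y_{i+1}+\tfrac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}(y_{i+1}-y_i).$$
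Then $h(y_i)-h(y_h)\le2(1-\sqrt{\mu/L})^i(h(y_0)-h(y_h))$.

The standard proof uses the two hypotheses only on a convex set containing $y_h$ and the iterates generated up to $y_i$.

**Lemma B.2** (Chebyshev). For $0<a<b$, there is a polynomial $p$ of degree $n$ with $p(0)=1$, all roots in $[a,b]$, and $|p|\le2e^{-n\sqrt{a/b}}$ on $[a,b]$.

**Lemma B.3.** Write $A_z=\nabla^2_{yy}g(z)$ for $z=(x,y)$. For $p=(a,v)$, put $\|p\|_*=\|a\|+\|v\|_{A_z}$. Then
$$|\nabla^3g(z)[p,q,e]|\le\sqrt2\,\|p\|_*\|q\|_*\|e\|,\qquad A_{z+e}\preceq2A_z+\|e\|^2I.$$

*Proof.* The function $\phi(s)=v^\top A_{z+se}v$ is positive for $v\ne0$, and $\phi'$ is $\|v\|^2\|e\|^2$-Lipschitz. Its quadratic upper bound is therefore nonnegative. This gives Glaeser's inequality $|\phi'|\le\sqrt{2\phi}\,\|v\|\|e\|$.

Integrating $(\sqrt\phi)'$ proves the second claim. Since $\|v\|\le\|v\|_{A_z}$, the symmetric form $\nabla^3g[\cdot,\cdot,e]$ on $y$-directions has norm at most $\sqrt2\|e\|$ with respect to $\|\cdot\|_{A_z}$. Terms with an $x$-direction are bounded by (N2). ∎

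**Lemma B.4.** Let $L_n$ be the Laplacian of the path on $3n$ vertices. Let $a_n,b_n$ be the normalized indicators of its first and last thirds. Then $0\preceq L_n\preceq4I$. For $\lambda\ge5n^2$,
$$b_n^\top(I+\lambda L_n)^{-1}a_n\ge\tfrac16,\qquad b_n^\top(I+\lambda L_n)^{-1}b_n\ge\tfrac16.$$

*Proof.* The smallest positive eigenvalue of $L_n$ is $4\sin^2(\pi/6n)\ge n^{-2}$. So the inverse is within $1/6$ of the projector $\mathbf1\mathbf1^\top/3n$. For that projector, both quantities equal $1/3$. ∎

## C The Proofs of Sections 2 and 3

### C.1 The Proof of Proposition 2.4

Evaluate all derivatives at $z=(x,y^*(x))$, and identify a $y$-direction $v$ with $(0,v)$. Put
$$Ja=(a,-A^{-1}\nabla^2_{yx}g\,a),\qquad v=-A^{-1}\nabla_yf,\qquad W=\nabla^2f+\nabla^3g[v,\cdot,\cdot].$$
Differentiating $\nabla_yg(z)=0$ twice gives $Dz=J$ and
$$N[a,b]:=\nabla^2y^*[a,b]=-A^{-1}\big(\nabla^3g[Ja,Jb,\cdot]\big)_y.$$
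Hence $\nabla\varphi=J^\top\nabla f$ and $\nabla^2\varphi=J^\top WJ$, and $y^*$ is $1$-Lipschitz by (N1).

We have $\|A^{-1}u\|_A\le\|u\|$ for every $u$. For unit vectors $a,b$, Lemma B.3 therefore gives
$$\|Ja\|_*\le2,\quad\|v\|_A\le1,\quad\|N[a,b]\|_A\le4\sqrt2,\quad|W[p,e]|\le3\|p\|_*\|e\|.$$
These bound $\nabla^2y^*$, $\nabla\varphi$ and $\nabla^2\varphi$.

Now move $x$ in a unit direction $e$. Differentiating $Av+\nabla_yf=0$ gives $\dot v=-A^{-1}(WJe)_y$, so $\|\dot v\|_A\le6$. The function $\nabla^2\varphi[a,b]$ is locally Lipschitz along this line. Almost everywhere, its derivative is
$$W[N[a,e],Jb]+W[Ja,N[b,e]]+\nabla^3g[\dot v,Ja,Jb]+\Big(\tfrac d{dt}\nabla^2f+\big(\tfrac d{dt}\nabla^3g\big)[v]\Big)[Ja,Jb].$$
Each term is $O(1)$ by these bounds, Lemma B.3, (N2) and (N3). ∎

### C.2 The Proof of Lemma 3.1

The second minimizer $y_\lambda$ in (3) satisfies $\|y_\lambda-y^*\|\le1/\lambda$. Expanding its optimality condition at $y^*$ gives
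$$A(y_\lambda-y^*)=-\lambda^{-1}\nabla_yf(x,w)+O(\sqrt\kappa\lambda^{-2}).$$
Thus $\lambda(y-w)=v+O(\sqrt\kappa/\lambda)$, with $v$ as in C.1. Taylor expansion and (N2) now give
$$\lambda\big(\nabla_xg(x,y)-\nabla_xg(x,w)\big)=\nabla^2_{xy}g\,v+O(\kappa/\lambda),$$
$$\lambda\big(\nabla^2g(x,y)-\nabla^2g(x,w)\big)=\nabla^3g[v,\cdot,\cdot]+O(\kappa/\lambda).$$
Moreover $\|\hat J\|^2\le2$, $\|\hat J-J\|=O(\sqrt\kappa\lambda^{-2})$ and $\|W\|\le2\sqrt\kappa$. Comparing with $\nabla\varphi=\nabla_xf+\nabla^2_{xy}g\,v$ and $\nabla^2\varphi=J^\top WJ$ proves both claims. ∎

### C.3 The Proof of Lemma 3.2

Let $h=g(x,\cdot)$, $p=y^*(x)$ and $q=y^*(x')$. Then $\|p-q\|\le R$ and $\|\nabla h(q)\|\le R$.

Fix $\theta\in(0,1]$ and put $o=(1-\theta)q+\theta p$. Convexity gives $h(o)\ge h(q)-\theta R^2$, and $h(p)\le h(q)$. Hence
$$(1-\theta)h(q)+\theta h(p)-h(o)\le\theta R^2.$$

For a unit vector $v$, put $D_s(y)=h(y+sv)+h(y-sv)-2h(y)$. By (N2),
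$$|D_s(y)-s^2v^\top\nabla^2h(y)v|\le s^4/12.$$
Since $o\pm\theta sv=(1-\theta)q+\theta(p\pm sv)$, convexity gives $D_{\theta s}(o)\le\theta D_s(p)+2\theta R^2$. Taking $s^2=R$ yields
$$\nabla^2h(o)\preceq\theta^{-1}(A(x)+3RI).$$

Apply Lemma B.3 between $o$ and $q$, which are at most $\theta R$ apart. Since $\|A(x')-\nabla^2h(q)\|\le R$ by (N2), we obtain
$$A(x')\preceq\theta^{-1}\big(2A(x)+7RI\big)+\theta^2R^2I.\tag{4}$$
The choice $\theta=R^{-2/9}$ gives the upper bound.

For the lower bound, exchange $x$ and $x'$ in (4) and take $\theta=R^{-1/3}$. Then $A(x)\preceq2R^{1/3}A(x')+8R^{4/3}I$. Hence $P\preceq9I+2A(x')\preceq11A(x')$. ∎

### C.4 The Proof of Lemma 3.3

If $P=I$, the claim follows from Lemma B.1 and (N1).

Otherwise the query point $x$ is within $1+R_g$ of $\tilde x$. Let $h$ be either objective in (3), and let $\mathcal B$ be the unit ball about $y^*(x)$. By Lemma B.3, lower Hessians at points at most one apart agree within a factor $3$. Lemma 3.2 then gives
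$$\tfrac1{99}P\preceq\nabla^2h\preceq72(1+R_g)^{14/9}P\quad\text{on }\mathcal B.$$

Start AGD from the solution $w$ at the latest outer iterate where it is available. That iterate is within $r$ of $x$. Hence the initial gradient has norm at most $3r$, and the initial gap is $O(r^2)$. Also $\|y_h-y^*(x)\|\le r$.

We show by induction that AGD stays in $\mathcal B$. As long as it does, Lemma B.1 gives $\|y_i-y_h\|_P\le Cr$, and so $\|\tilde y_i-y_h\|_P\le3Cr$. Next, $\nabla h(\tilde y_i)=\bar A(\tilde y_i-y_h)$ for an averaged Hessian $0\preceq\bar A\preceq LP$. Therefore $\|y_{i+1}-y_h\|_P\le\|\tilde y_i-y_h\|_P$. Since $P\succeq I$ and $r$ is below a small constant, both new points lie in $\mathcal B$.

Lemma B.1 now gives accuracy $\lambda^{-2}$ in $O((1+R_g)^{7/9}\log\lambda)$ steps. Finally, $(1+R_g)^{7/9}\le2\sqrt\kappa$ in this case. ∎

### C.5 The Proof of Lemma 3.4

**The matrix $H$.** Build an orthonormal basis $v_1,\dots,v_N$ of $V$ by Gram–Schmidt, where $N\le5n$. With $h=\eta/(4M\sqrt n)$, compute
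$$\hat h_i=\big(\mathbf g(x_t+hv_i)-\mathbf g_t\big)/h.$$
Lemma 3.1 and the choice of $\lambda$ give $\|\hat h_i-\nabla^2\varphi(x_t)v_i\|\le\eta/(4\sqrt n)$.

Extend the basis to $\mathbb R^{d_x}$. Define the symmetric matrix $H$ by $v_j^\top Hv_i=v_j^\top\hat h_i$ for $i\le N$ and $j\ge i$, and let its remaining block agree with $\nabla^2\varphi(x_t)$. Then $Hv_i$ is computable from $\hat h_1,\dots,\hat h_i$, so step 3 can be carried out sequentially. A Frobenius-norm bound gives $\|H-\nabla^2\varphi(x_t)\|\le\eta$. Also $\|\mathbf g_t-\nabla\varphi(x_t)\|\le\eta$.

We claim that $\|H-\tilde H\|\le\delta$. If $R_g\ge1$, then $\tilde H=0$ and the claim is clear. Otherwise $\|x_t-\tilde x\|\le R_g$, and (N3) gives
$$\|\tilde F-\nabla^2f(\tilde x,y^*(\tilde x))\|\le2\min\{R_f/\kappa,\kappa^{-1/2}\}+\eta.$$
Lemma 3.1 and Proposition 2.4 prove the claim. Consequently $\gamma I\preceq\delta I\preceq Q\preceq34MI$.

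**The linear solve.** Suppose step 4 finds no vector. Then $B\succeq\frac\gamma2I$ on $V$. Since $\tilde v\in V$, we also have $\tilde H\succeq-2\delta I$. Therefore
$$B\preceq2Q,\qquad Q\preceq B+4\delta I,\qquad\text{and, on }V,\quad Q\preceq9(\delta/\gamma)B.$$
So the compression of $\mathsf S$ to $Q^{1/2}V$ has spectrum in $[\gamma/9\delta,\,2]$.

Let $p$ be the polynomial of Lemma B.2 for this interval. The vectors $\mathsf S^ib$, $i\le n$, lie in $Q^{1/2}V$. Thus $p(\mathsf S)b$ is unchanged when $\mathsf S$ is replaced by its compression. Write $p(z)=1+z\,q(z)$. The vector $s'=Q^{-1/2}q(\mathsf S)b\in V$ satisfies $Bs'+\mathbf g_t=Q^{1/2}p(\mathsf S)b$. By the choice of $n$, the minimizer $s$ therefore has $\|Bs+\mathbf g_t\|\le\eta$.

**Descent.** For a step $d$ of length $r\le1/10$,
$$\varphi(x_t+d)-\varphi(x_t)\le\mathbf g_t^\top d+\tfrac12d^\top Hd+2\eta r+\tfrac M6r^3.$$
In step 4, the first two terms sum to at most $-\gamma r^2/4=-2Mr^3$. In step 5 we have $d=\alpha s$ with $0<\alpha<1$, and they sum to at most
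$$\eta r-(\alpha-\alpha^2/2)s^\top Bs-\gamma r^2/2\le\eta r-4Mr^3.$$
In both cases $\varphi$ decreases by at least $Mr^3$.

**Termination.** If $\|s\|\le r$, then
$$\|\nabla\varphi(x_t+s)\|\le\gamma r+3\eta+Mr^2/2\le9Mr^2.$$
Moreover $\nabla^2\varphi(x_t+s)\succeq-(3\delta+\eta+Mr)I\succeq-4\delta I$.

**The randomized variant.** A returned point with curvature below $-3\gamma$ forces $\lambda_{\min}(\nabla^2\varphi(x_t))<-2\gamma$. In that case
$$\mathsf S_0=Q^{-1/2}(\nabla^2\varphi(x_t)+\gamma I)Q^{-1/2}$$
has a unit eigenvector $e$ with eigenvalue at most $-r/5$. This vector is independent of $\zeta$.

Let $\Pi$ project onto the nonpositive spectrum of $\mathsf S$. Since $\|\mathsf S-\mathsf S_0\|\le\eta/r$, we have $\|(I-\Pi)e\|\le5\eta/r^2$. If step 4 finds no vector, the compression argument gives $\|p(\mathsf S)\zeta\|\le\eta$. As $|p|\ge1$ on $(-\infty,0]$, it follows that $\|\Pi\zeta\|\le\eta$. Hence $|e^\top\zeta|\le6\eta/r^2$, an event of probability at most $6\eta\sqrt{d_x}/r^2$. ∎

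### C.6 The Proof of Theorem 3.5

Choose the constant in $r$ so that $9Mr^2\le\bar\epsilon$. By Lemma 3.4 there are at most $\bar\Delta/r^3=O(T)$ steps, each of length $r$. Updates of $\tilde x$ are more than $m_g$ steps apart and use at most two lower Hessians each. Updates of $x_f$ are more than $m_f$ steps apart and use one upper Hessian each.

By Lemmas 3.3 and 3.4, an iteration makes
$$\tilde O\Big(\sqrt{\min\{m_g,1/r\}+\min\{m_f/\kappa,\,1/(r\sqrt\kappa)\}}\cdot\min\{(1+R_g)^{7/9},\sqrt\kappa\}\Big)$$
first-order calls. Recall that $1/r=\Theta(m_0)$. If $R_g<1$, the second factor is $O(1)$. If $R_g\ge1$, the first term under the root dominates. In both cases the bound is $\tilde O(\Gamma_f(m_f)+\Gamma_g(m_g))$.

In the original units, the curvature tolerance is $4\kappa^{5/2}\delta=O((m_g+m_f/\kappa)\kappa^2\sqrt\epsilon)$. For the randomized variant, take $\eta\le pr^2/(6\sqrt{d_x}(1+\bar\Delta/r^3))$ and apply a union bound. The tolerance is then $3\kappa^{5/2}\gamma=O(\kappa^2\sqrt\epsilon)$. ∎

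## D The Proofs of Section 4

Notation in this appendix is independent of Appendix C. Fix smooth nondecreasing functions $\chi,\sigma,\psi$ as follows.

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.
- $\sigma$ is odd, $\sigma(s)=s$ on $[0,\frac12]$, and $\sigma=1$ on $[1,\infty)$.
- $\psi=0$ on $(-\infty,0]$, $\psi'\ge4$ on $[1,3]$, and $\psi$ is constant on $[4,\infty)$.

Put $\omega(s)=1-\chi(|s|-1)$ and $\mathcal N(v)=\int_0^{\|v\|}\sigma$. The function $\mathcal N$ is smooth and convex. Its derivatives of orders $1$ to $4$ have dimension-free bounds.

### D.1 The Proof of Lemma 4.1

Define the convex function
$$\mathcal C_s(\tau,v)=s^4\mathcal N((\tau,v)/s)-s^3\tau.$$
It satisfies $\|\nabla^p\mathcal C_s\|\le Cs^{4-p}$ for $p=2,3,4$. For $\tau\ge s$, it equals $s^3(\sqrt{\tau^2+\|v\|^2}-\tau)$ up to a constant. At $(\tau,0)$ with $\tau\ge s$, its gradient is therefore zero and its Hessian is $\operatorname{diag}(0,(s^3/\tau)I)$.

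Let $s_1=R^{2/3}$ and $s_2=R^{7/9}$. Put
$$\phi(\tau)=\chi(2\tau/R-1)\frac{R^2}{\tau+s_1},\quad\Theta(v)=\tfrac12\|v\|^2\omega(\|v\|^2/R),\quad U(v)=\tfrac12\|v\|^2-\sqrt{1+\|v\|^2},$$
with $\phi=0$ for $\tau\le R/2$. Define
$$G_1(\tau,v)=\mathcal C_{s_1}(\tau+s_1,v)-\phi(\tau)\Theta(v)+C_1R^2U(v/\sqrt R),$$
$$G_2(\tau,v)=(1+s_2/R)\,\mathcal C_{s_2}(R+s_2-\tau,v),$$
$$G(\tau,v)=G_1(\tau,(I-B)^{1/2}v)+G_2(\tau,B^{1/2}v).$$

At $(0,0)$, both $G_1$ and $G_2$ have $v$-Hessian $R^{4/3}I$. At $(R,0)$, their $v$-Hessians are $0$ and $(R^{14/9}+R^{4/3})I$. All other derivatives of order one or two vanish at these points. This proves (ii) and (iii).

We have $|\phi^{(p)}|\le CR^{1-p}$ and $\|\nabla^p\Theta\|\le CR^{1-p/2}$. So the last two terms of $G_1$ have $p$th derivatives $O(R^{2-p/2})$ for $p=2,3,4$. This proves the norm bounds in (i).

It remains to bound $\nabla^2G_1$ from below. The function $U$ is convex, so only the region $\tau\ge R/2$, $\|v\|^2\le2R$ matters. There, the explicit formula for $\mathcal C=\mathcal C_{s_1}(\tau+s_1,v)$ gives
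$$\mathcal C_{\tau\tau}\ge0,\qquad\|\mathcal C_{\tau v}\|\le4\|v\|,\qquad\mathcal C_{vv}\succeq(\phi-12\|v\|^2/R)I.$$
Since $\|\nabla^2\Theta-I\|\le C\|v\|^2/R$, we also have
$$|(\phi\Theta)_{\tau\tau}|\le C,\qquad\|(\phi\Theta)_{\tau v}\|\le C\|v\|,\qquad(\phi\Theta)_{vv}\preceq(\phi+C\|v\|^2)I.$$
Hence $\nabla^2(\mathcal C-\phi\Theta)\succeq-C\operatorname{diag}(1,\|v\|^2I)$. In the same region, the last term of $G_1$ has $v$-Hessian at least
$$C_1R\big(1-(1+\|v\|^2/R)^{-1/2}\big)I\succeq\tfrac15C_1\|v\|^2I.$$
A large absolute constant $C_1$ completes the proof. ∎

### D.2 The Proof of Theorem 4.2

Changing $\kappa,\epsilon,\Delta$ by constant factors changes the claimed bounds by constant factors. It therefore suffices to meet Assumption 2.1 up to absolute constants, and then divide $f$ and $g$ by the largest one.

#### Step 1: Parameters

Fix $c_1\le1$ such that $c_1\nabla^2G\succeq-I/4$. Small constants $c_2,c_3$ are chosen below, and the constant $c$ of the theorem is chosen last.

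Put $r^2=100\bar\epsilon/c_3$. Let $2^K$ be the largest power of two below a small constant times $\bar\Delta/r^3$. The hypotheses give
$$2^K=\Theta(T),\qquad\kappa\le r^{-2},\qquad2^K\le Cr^{-4}.$$

Let $k$ be the largest power of two with $k\le2^K/(2S)$ such that $R:=kr$ obeys the cap below.

| Case | Cap on $R$ | $s$ | $\vartheta$ |
|---|---|---|---|
| (a) | $\kappa^{9/14}$ | $\min\{R,1\}$ | $1$ |
| (b) | $\kappa^{1/2}$ | $R$ | $1/\kappa$ |

In both cases $k\le r^{-16/7}$. Put $\lambda=2c_2\vartheta s/r$ and $n=\lfloor\sqrt{\lambda/5}\rfloor$. For small $c$ we have $n\ge1$, $k\ge2$ and $r/s\le c_2$.

Let $\lambda'=c_1(R^{14/9}+R^{4/3})/4$. Call the instance *linked* if we are in case (a) and $\lambda'\ge5$. Then $s=1$, and we set $n'=\lfloor\sqrt{\lambda'/5}\rfloor$. Otherwise set $n'=1$.

Now $nn'=\Theta(\Gamma_g(T/S))$ in case (a), and $nn'=\Theta(\Gamma_f(T/S))$ in case (b). We prove that $2^Knn'/2$ first-order calls are necessary. Write $L,a,b$ for the objects of Lemma B.4 of size $n$, and $L',a',b'$ for those of size $n'$.

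#### Step 2: The tree

Take a complete binary tree of height $K$, and let $\nu0,\nu1$ be the children of a node $\nu$. A *stage* is a subtree with $k$ leaves, identified with its root.

The upper variable is $x=(u,\xi,t)$. It has a vector $u_\nu\in\mathbb R^{3n}$ for each leaf, a scalar $\xi_\varsigma$ for each stage, and a scalar $t_\nu$ for each node. For $\nu$ of height $j$, put
$$\rho_j=2^{2j/3},\qquad\theta_\nu=t_\nu/\rho_j,\qquad D_\nu=\chi(\theta_\nu-2).$$

Define $\pi:\mathbb R\to\mathbb R$ by $\sup\pi=0$ and
$$\pi'(\xi)=\omega(\xi/3k)\big[\tanh\zeta+\sqrt k\,\zeta e^{-\zeta^2}-1\big],\qquad\zeta=(\xi-k)/\sqrt k.$$
Then $|\pi^{(p)}|\le Ck^{1-p/2}$ for $0\le p\le4$. Furthermore,
$$|\pi'(\xi)+\xi/k|\le\tfrac1{10}\quad\Longrightarrow\quad|\xi-k|\le1.\tag{5}$$
Indeed, $|\pi'|\le2.2$ when $|\xi|\ge3k$, which excludes that range. For $|\xi|\le3k$, we have
$$\pi'(\xi)+\xi/k=\tanh\zeta+(\xi-k)e^{-\zeta^2}+(\xi-k)/k.$$
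The three terms have the same sign. So $|\zeta|\le1$, and then $|\xi-k|\le e/10$.

Define recursively
$$W_\nu=-\psi(a^\top u_\nu+2)-\chi(8b^\top u_\nu)\psi(\theta_\nu+2)\qquad\text{for a leaf},$$
$$W_\nu=F_{\nu0}+D_{\nu0}\big[F_{\nu1}-\rho_jD_{\nu1}\psi(\theta_\nu+2)\big]+\mathbf1_{\nu\text{ is a stage}}\,\pi(\xi_\nu)\qquad\text{otherwise},$$
$$F_\nu=(1-\chi(\theta_\nu-1))W_\nu-\mu_j\chi(\theta_\nu-1)-\rho_j\psi(\theta_\nu),\qquad\mu_j:=-\inf W_\nu.$$
All these functions are nonpositive, and $\mu_j\le2\mu_{j-1}+C\rho_j+Ck\mathbf1_{2^j=k}$. Hence $\mu_j\le C2^j$. The function $F:=F_{\rm root}$ thus takes values in $[-C2^K,0]$.

Let $p_\nu$ and $q_\nu$ be the coefficients of $F_\nu$ and $W_\nu$ in $F$:
$$p_{\rm root}=1,\quad q_\nu=p_\nu(1-\chi(\theta_\nu-1)),\quad p_{\nu0}=q_\nu,\quad p_{\nu1}=q_\nu D_{\nu0}.$$
Expanding the recursion gives $F=F^\pi+\sum_{j=0}^KF^{(j)}$. Here $F^\pi=\sum_\varsigma q_\varsigma\pi(\xi_\varsigma)$, and $F^{(j)}$ collects the other terms introduced at height $j$. We call these summands *layers*. For $0\le p\le4$,
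$$\|\nabla^pF^{(j)}\|\le C2^j\rho_j^{-p},\qquad\|\nabla^pF^\pi\|\le Ck^{1-p/2}.\tag{6}$$

To prove (6), note that $q_{\nu1}\ne0$ forces $\theta_{\nu0}>2$, and so $q_{\nu0}=0$. Thus at each height at most one $q_\nu$ and two $p_\nu$ are nonzero. A vanishing coefficient has all derivatives zero, because $\chi$ and $1-\chi$ are flat where they vanish.

A coefficient at height $j$ is a product of factors with values in $[0,1]$, at most two from each height $i\ge j$. Such a factor has $p$th derivative $O(\rho_i^{-p})$. Since $\sum_{i\ge j}\rho_i^{-1}=O(\rho_j^{-1})$, Leibniz's rule proves (6).

Finally, $F$ is nonincreasing in each $t_\nu$. Indeed, $W_\nu+\mu_j\ge0$, and $D_\nu$ multiplies a nonpositive quantity. More precisely,
$$\partial_{t_\nu}F\le q_\nu\,\partial_{t_\nu}W_\nu-p_\nu\psi'(\theta_\nu)\le0.\tag{7}$$

#### Step 3: The paths

In a linked instance, add a lower-level scalar $\tau_\varsigma$ for each stage. Also add a lower-level vector $v^{(i)}\in\mathbb R^{3n'}$ for each coordinate $u_i$ of $u$. Let $v_\varsigma$ collect the vectors of stage $\varsigma$, and take $B=\frac14\bigoplus L'$ in Lemma 4.1. Define
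$$g_{\rm link}=\tfrac12\|\tau\|^2+\tfrac12\|v\|^2+c_1\sum_\varsigma G(\tau_\varsigma,v_\varsigma)-\xi^\top\tau-\sum_iu_i\,a'^\top v^{(i)}.$$

This function is $\frac34$-strongly convex in $(\tau,v)$ and separates over stages. Let $v^*(u,\xi)$ be the $v$-part of its minimizer. By evenness of $G$, we have $v^*_\varsigma=0$ when $u_\varsigma=0$. Also $\|\nabla v^*\|\le4/3$, and the argument of C.1 gives $\|\nabla^2v^*\|\le C$.

At $(u_\varsigma,\xi_\varsigma)=(0,R)$, Lemma 4.1 shows that the minimizer has $\tau_\varsigma=R$. It also shows that the linearization of $v^{*(i)}$ there is $u_i(I+\lambda'L')^{-1}a'$. By Lemma B.4,
$$\beta:=1/\big(b'^\top(I+\lambda'L')^{-1}a'\big)\in[1,6].$$

For consecutive coordinates $i,i+1$ of a leaf, put
$$e_i=\begin{cases}\beta\,b'^\top v^{(i)}-u_{i+1}&\text{if the instance is linked},\\ u_i-u_{i+1}&\text{otherwise}.\end{cases}$$
Let $e_\varsigma$ collect the entries of stage $\varsigma$. In an unlinked instance, omit $\tau$, $v$ and $g_{\rm link}$ everywhere. Define
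$$h_*=\vartheta s^3\sigma\Big(\frac{\|u\|^4}{8s^4}\Big)+c_2\vartheta s\;\omega\Big(\frac{\|u\|^2}{s^2}\Big)\,\omega\Big(\frac{\|v\|^2}{4s^2}\Big)\sum_\varsigma\chi(\xi_\varsigma/R)\|e_\varsigma\|^2.$$
The second term is supported on $\|u\|,\|v\|=O(s)$, its sum is separable, and $s\le R$. Hence
$$h_*\ge0,\qquad\|\nabla^ph_*\|\le C\vartheta s^{3-p}\quad(0\le p\le4).\tag{8}$$

Let $\bar h_*(x)$ and $\bar e_\varsigma(x)$ be obtained by substituting $v=v^*$. The cutoff in $v$ then equals one wherever the cutoff in $u$ is nonzero. Put $E(x)=r^{-3}\bar h_*(rx)$. For each absolute constant $C_0$, the following hold once $c_2$ is small.

- **(E1)** $\langle\nabla_uE,u\rangle\ge0$ everywhere.
- **(E2)** If $\|u\|\le C_0$, then $\|\nabla_\xi E\|\le Cc_2$. If also $|\xi_\varsigma-k|\le1$, then $\|\nabla_{u_\nu}E-\lambda Lu_\nu\|\le Cc_2$ for every leaf $\nu$ of $\varsigma$.

We verify both for $\bar h_*$. The map $\bar e_\varsigma$ vanishes at $u_\varsigma=0$ and has bounded first and second derivatives. It is linear in an unlinked instance.

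*Proof of (E1).* We have $\nabla_u\bar e_\varsigma[u_\varsigma]=\bar e_\varsigma+O(\|u_\varsigma\|^2)$. So the radial derivative of $\|\bar e_\varsigma\|^2$ is at least $-C\|u_\varsigma\|^4$ in a linked instance, where $s=1$. It is nonnegative in an unlinked one. The cutoff in $u$ varies only where $\|u\|\ge s$.

On $\|u\|^2\le2s^2$, the second term of $\bar h_*$ therefore has radial derivative at least $-Cc_2\vartheta\|u\|^4/s$. The first term has radial derivative $\vartheta\|u\|^4/(2s)$ there, which dominates. Outside this ball, the second term vanishes and the first is radially nondecreasing.

*Proof of (E2).* Let $\|u\|\le C_0r<s$. Both $\bar e_\varsigma$ and $\partial_\xi\bar e_\varsigma$ are $O(\|u_\varsigma\|)$. This gives $\|\nabla_\xi\bar h_*\|\le Cc_2r^2$.

Let $\mathsf D$ be the difference operator $u\mapsto(u_i-u_{i+1})_i$, so that $\mathsf D^\top\mathsf D=\bigoplus L$. If $|\xi_\varsigma-R|\le r$, Taylor expansion at $(0,R)$ gives
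$$\bar e_\varsigma=\mathsf Du_\varsigma+O(r^2),\qquad\nabla_u\bar e_\varsigma=\mathsf D+O(r),\qquad\chi(\xi_\varsigma/R)=1+O(r/R).$$
The first two errors vanish in an unlinked instance. Hence
$$\nabla_{u_\nu}\bar h_*=2c_2\vartheta s\,Lu_\nu+O(c_2r^2+r^3/s).$$
Since $r/s\le c_2$, rescaling proves (E2).

#### Step 4: Stationary points

Let $t^{(j)}$ collect the tree coordinates of height $j$. Put $\mathcal Q_{\rho,\Lambda}(z)=\Lambda^2\rho\,\mathcal N(z/(\Lambda\rho))$, and define
$$\mathcal Q=\mathcal Q_{1,r^{-2}}(u)+\mathcal Q_{k,r^{-2}}(\xi)+\sum_{j=0}^K\mathcal Q_{\rho_j,\,r^{-2}/(j+1)}(t^{(j)}),\qquad\mathcal H=F+\mathcal Q+E.$$
The gradient of $\mathcal Q_{\rho,\Lambda}$ equals $z/\rho$ whenever its norm is below $\Lambda/2$.

**Claim.** If $\|\nabla\mathcal H\|\le1/100$, then $\theta_{\rm root}>3$.

By (6), $\|\nabla_uF\|\le C$. Taking the inner product of $\nabla_u\mathcal H$ with $u$ and using (E1) gives $\|u\|\le C_0$, with $C_0$ independent of $c_2$. Fix $c_2$ so that the errors in (E2) are at most $1/100$.

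By (6) again, $\|\nabla F\|\le Cr^{-4/3}$, while every $\Lambda$ is at least $r^{-2}/(K+1)$ with $K=O(\log(1/r))$. For small $r$, all blocks of $\mathcal Q$ are therefore in their quadratic regime. In particular,
$$|\partial_{t_\nu}F+\theta_\nu|\le\tfrac1{100},\qquad|q_\varsigma\pi'(\xi_\varsigma)+\xi_\varsigma/k|\le\tfrac1{50}.\tag{9}$$

Consider a leaf with $q_\nu=1$. Its stage has $q_\varsigma=1$, so (5) gives $|\xi_\varsigma-k|\le1$. By (E2),
$$\big\|u_\nu-(I+\lambda L)^{-1}(\alpha a+\alpha'b)\big\|\le\tfrac1{50},\qquad\alpha=\psi'(a^\top u_\nu+2)\ge0,\quad\alpha'\ge0.$$
If $|a^\top u_\nu|\le1$, then $\alpha\ge4$. Otherwise $\|u_\nu\|>1$, so $\alpha+\alpha'\ge0.98$. In both cases Lemma B.4 gives $b^\top u_\nu\ge1/8$. Thus $\chi(8b^\top u_\nu)=1$.

We now prove by induction on the height that $p_\nu=1$ implies $\theta_\nu>3$. There are three ranges to exclude.

- If $\theta_\nu\le-1$, then (7) contradicts (9).
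- If $\theta_\nu\in[1,3]$, then (7) gives $\partial_{t_\nu}F\le-4$, which contradicts (9).
- If $\theta_\nu\in[-1,1]$, then $q_\nu=1$. For a leaf, we have shown that $\chi(8b^\top u_\nu)=1$. For an internal node, induction gives first $D_{\nu0}=1$ and then $D_{\nu1}=1$. In either case $\partial_{t_\nu}F\le-\psi'(\theta_\nu+2)\le-4$, which contradicts (9).

Since $p_{\rm root}=1$, the claim follows.

#### Step 5: The bilevel instance

The lower variable is $y=(w,\tau,v,z)$, where $w$ has the same shape as $x$. Evaluate $h_*$ at $(w,v)$, and put $h^{(j)}=r^3F^{(j)}(w/r)$ and $h^\pi=r^3F^\pi(w/r)$.

The terms in the following table are carried by $g$, with one scalar $z_i$ each.

| $h_i$ | $\beta_i$ | $s_i$ | $b_i$ |
|---|---|---|---|
| $h^{(j)}$ with $2^j\le\kappa$ | $2^{-j/2}$ | $r\rho_j$ | $2^{-j/2}$ |
| $h^\pi$ | $1$ | $r\sqrt k$ | $k^{-1/2}$ |
| $h_*$, in case (a) only | $1$ | $s$ | $1$ |

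Put $\hat h_i=c_3h_i/\beta_i$. By (6), (8) and Step 1,
$$\|\nabla^p\hat h_i\|\le Cc_3b_is_i^{3-p}\quad(0\le p\le4),\qquad\sum_ib_i(1+s_i^2)\le C.\tag{10}$$
The last bound uses $r^2\kappa^{5/6}\le1$ and $r^2\sqrt k\le1$. Define
$$g=\tfrac12\|w\|^2-x^\top w+g_{\rm link}+\sum_i\Big[\tfrac12z_i^2-s_i\sigma(z_i/s_i)\hat h_i+\tfrac12\hat h_i^2\Big],$$
$$f=\sum_i\beta_iz_i+c_3\Big[r^3\mathcal Q(w/r)+\sum_{2^j>\kappa}h^{(j)}+\mathbf1_{\text{case (b)}}\,h_*\Big].$$

*Regularity of $g$.* By (10), the terms containing $\hat h_i$ have total derivatives $O(c_3)$ of orders $2$, $3$ and $4$. For small $c_3$, the function $g$ is therefore $\frac12$-strongly convex in $y$, and $|\hat h_i|\le s_i/2$. Lemma 4.1 and $R\le\kappa^{9/14}$ give $\|\nabla_y^pg\|\le C\kappa^{2-p/2}$ for $p=2,3,4$. The variable $x$ enters only through a bilinear form of norm $O(1)$.

*Regularity of $f$.* The function $f$ does not depend on $x$, and $\sum_i\beta_i^2\le C$. The derivatives of its other terms are bounded, up to constants, as follows.

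| Term | Order 1 | Order 2 | Order 3 |
|---|---|---|---|
| $r^3\mathcal Q(w/r)$ | $1$ | $r$ | $r^2$ |
| $\sum_{2^j>\kappa}h^{(j)}$ | $r^22^{K/3}$ | $r$ | $1/\kappa$ |
| $h_*$ in case (b) | $R^2/\kappa$ | $R/\kappa$ | $1/\kappa$ |

Thus (N3) holds up to constants. Undoing the rescaling gives Assumption 2.1(a) and (b) up to constants.

*The hyper-objective.* At $z_i=\hat h_i$, the $i$th bracket in $g$ has zero gradient in all variables. So the lower solution has $w=x$, $v=v^*$ and $z_i=\hat h_i$. Consequently
$$\varphi(x)=c_3r^3\mathcal H(x/r).$$
We have $\mathcal H(0)\le0$ and $\mathcal H\ge-C2^K$, so the gap is at most $\bar\Delta$.

At $x=0$, only $z$ is nonzero in the lower solution. By (10), $\|z\|\le Cc_3(r^3\kappa^{3/2}+r^3k)\le1$, so $\|y^*(0)\|\le1$. Finally, by Step 4 and the choice of $r$, every $\bar\epsilon$-FOSP has $t_{\rm root}\ne0$.

#### Step 6: Counting calls

*Types and rotations.* Split each $v^{(i)}$ into $a'^\top v^{(i)}$ and its orthogonal part. For the orthogonal part, use a basis adapted to the first third together with the remaining standard vectors. We distinguish the following *types* of coordinates, each with up to three copies:

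- the $u$-parts of $x$ and $w$, together with $(a'^\top v^{(i)})_i$;
- the $\xi$-parts of $x$ and $w$, together with $\tau$;
- for each $j$, the $t^{(j)}$-parts of $x$ and $w$;
- the orthogonal parts of the vectors $v^{(i)}$.

Pad every type with dummy coordinates. They enter only through the norms and inner products of whole copies in the formulas above. In a linked instance, also add $\frac12c_1R^{4/3}\|v_{\rm dummy}\|^2$ to $g_{\rm link}$. Steps 2–5 remain valid. Then rotate each type by an orthogonal matrix shared by its copies.

We can now write $f$ and $g$ as functions of $z$, of rotation-invariant inner products, and of the non-dummy coordinates. Below, partial derivatives refer to this representation. The non-invariant part of $g_{\rm link}$ is
$$c_1\sum_\varsigma\big(G(\tau_\varsigma,v_\varsigma)-\tfrac12R^{4/3}\|v_\varsigma\|^2\big).$$

*Groups.* Order the non-dummy coordinates into groups by traversing the tree in post-order. A group contains all copies of its coordinates. An internal node contributes the group $\{t_\nu\}$. A leaf contributes the following groups, in order.

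1. The first $n$ coordinates of $u_\nu$ with their vectors $v^{(i)}$. At the first leaf of a stage, this group also contains $\xi_\varsigma$.
2. The *slow groups*, for each middle coordinate $u_i$ in turn. In an unlinked instance there is one, namely $\{u_i\}$. In a linked instance there are $n'+2$: first $u_i$ with the first third of $v^{(i)}$, then each middle coordinate of $v^{(i)}$ separately, then its last third.
3. The last $n$ coordinates of $u_\nu$ with their vectors $v^{(i)}$.
4. The group $\{t_\nu\}$.

Attach each node above the stages to the preceding stage. Every stage has at least $knn'$ slow groups.

Suppose all groups after the $l$th are zero. Then three facts hold.

- **(Z1)** All derivatives of the tree layers involving a group after the $(l+1)$th vanish, and the layers do not depend on slow groups. Indeed, the dependence on a later group is either flat at zero or multiplied by a flat factor from the preceding group. That factor is a $D_\nu$ or a $\chi(8b^\top u_\nu)$.
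- **(Z2)** The first derivatives of $h_*$ and $g_{\rm link}$ in groups after the $(l+1)$th vanish. Indeed, $e_i$ and $B$ couple only equal or adjacent groups, and $\nabla_vG$ is a combination of $v_\varsigma$ and $Bv_\varsigma$. The derivatives in $\xi_\varsigma$ and $\tau_\varsigma$ vanish when the whole stage is zero.
- **(Z3)** The first and second derivatives of $h_*$ and $g_{\rm link}$ involving an entirely zero stage vanish. This follows from the flatness of $\chi$ at zero and Lemma 4.1(ii)–(iii).

*The resisting oracle.* The terms $h_*$ and $g_{\rm link}$ occur only in $g$ in case (a), and only in $f$ in case (b). Call that function the *carrier*. Its Hessian calls are the budgeted ones.

We reveal groups in order. When a group is revealed, we choose its basis vectors orthogonal to the earlier basis vectors and to all copies in all queries so far. Sufficient padding makes this possible. Thus every unrevealed group is zero at the current query. By (Z1)–(Z3), the exact answer is determined after revealing:

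- the next group, for a first-order call;
- the next group if it is not slow, and nothing otherwise, for a Hessian call to the function that is not the carrier;
- the rest of the stage containing the next group, for a Hessian call to the carrier.

There are $2^K/k\ge2S$ stages. In at least half of them, every slow group must therefore be revealed by its own first-order call.

With fewer than $2^Knn'/2$ first-order calls, the final group $\{t_{\rm root}\}$ remains unrevealed. Complete the rotations so that its basis vector is also orthogonal to the output. The resulting instance is consistent with all answers, and the output has $t_{\rm root}=0$. By Step 5, it is not an $\epsilon$-FOSP. ∎

### D.3 The Proof of Corollary 4.3

Let $\Psi=\inf_{m\ge1}\max\{\Gamma_g(m),d/m\}$. On the first branch of (2), the two terms balance at $m=d^{2/3}$. On the second, they balance at $m=m_0(dm_0^{-3/2})^{9/16}$. On the third, we let $m\to\infty$. Thus
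$$\Psi=\Theta\big(\min\{d^{1/3}+d^{7/16}m_0^{-5/32},\ \sqrt{\kappa m_0}\}\big).$$

For the upper bound, apply Theorem 3.5 with $m_f=m_g=m$, and note that $\Gamma_f\le\Gamma_g$. Either $m=\infty$ or $m\le\kappa^{9/14}m_0\le T$, so the additive terms are dominated.

For the lower bound, an algorithm of worst-case cost $Z$ makes at most $Z/d$ lower Hessian calls. There are three cases.

- If $Z/d>cT$, then $Z=\Omega(T\Psi)$, because $\Psi\le d$.
- If $1\le Z/d\le cT$, apply Theorem 4.2(a) with $S=Z/d$. For $m=Td/Z$, it gives $Z=\Omega(T\max\{\Gamma_g(m),d/m\})$.
- If $Z/d<1$, apply it with $S=1$. This gives $Z=\Omega(T\sqrt{\kappa m_0})$. ∎
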